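\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ZS}{Z_{\Sigma}}
\newcommand{\RS}{R_{Z_\Sigma}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Decentralized Secure Aggregation over Sparse Networks: The Optimal Rate Region and a Sharp Collusion Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized secure aggregation, every user of a network must compute the sum of its neighbors' inputs and learn nothing else, even with the help of $T$ colluding users. For the complete graph on $K$ users, the optimal communication, individual key and source key rates are known to be $(1,1,K-1)$. For other topologies the optimal rates have been determined only for a few symmetric families, without collusion. We determine them for all bounded-degree expanders of minimum degree at least three in which no small subgraph has more edges than vertices. No regularity or symmetry is assumed. Up to an explicit threshold on $T$, the optimal rates are $(1,1,m)$, where $m$ is the largest number of outside neighbors of a set of at most $T+1$ users. Above the threshold, the optimal individual key rate is exactly $2$. In particular, for fixed $d\ge3$, almost every $d$-regular graph has optimal rates $(1,1,(T+1)d)$ for $T\le d-3$, and also for $T=d-2$ if its girth is at least five. We also bound the rates of every graph of minimum degree at least two, and we exhibit $d$-regular graphs on which $(1,1,d)$ is unachievable even without collusion.
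\end{abstract}

\section{Introduction}

Federated learning trains a common model on data that stay with their owners \cite{mcmahan}. In its decentralized form there is no server, and each user repeatedly averages its model with those of its neighbors in a communication graph \cite{lian}. The graph is usually sparse, to keep traffic low, and well connected, to make averaging fast. Since local models reveal information about the underlying data, one would like each user to see only the sum it needs. This is the purpose of secure aggregation \cite{bonawitz}.

The information-theoretic version of the problem asks how many transmitted symbols $R_X$, key symbols per user $R_Z$, and key symbols in total $\RS$ are needed per symbol of the sum. Zhao and Sun \cite{zhaosun} answered this for a central server. Zhang \emph{et al.} \cite{dsa} introduced decentralized secure aggregation (DSA). For $K$ fully connected users and $T\le K-3$ colluders, they proved that the optimal rate region is
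\begin{equation}\label{eq:dsa}
R_X\ge1,\qquad R_Z\ge1,\qquad \RS\ge K-1 .
\end{equation}
DSA has since been extended to heterogeneous security constraints \cite{hetero} and to user dropouts \cite{dropout}. Related work on secure summation treats bounded leakage \cite{chou}, key distribution by the users \cite{yi}, and interaction over private links \cite{suninter}. All of these works concern one global sum.

Sparse and irregular topologies are the first open problem listed in \cite{dsa}. The closest work on it is \cite{tsa}, which considers $T=0$ and shows that rings, prisms and complete graphs have optimal rates $(1,1,d)$, where $d$ is the degree. That paper proves the matching converse for all regular graphs, and it proposes drawing the keys from the kernel of the adjacency matrix plus a diagonal matrix. It finds the diagonal by symmetry, and reports that further regular graphs work without listing them. It leaves open which regular graphs attain $(1,1,d)$, whether any fail to, and what happens on irregular graphs. Rings with pairwise keys are studied in \cite{ring}.

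This paper finds the optimal region for a broad class of sparse graphs, with collusion and without symmetry. We use the kernel design of \cite{tsa}. The difficulty is to prove that a suitable diagonal exists, since one choice of $K$ numbers must create a large kernel that is secure against every coalition. Our proof uses Korhonen's grid induced minor theorem \cite{korhonen} and the dimension count behind the Ledermann bound in factor analysis \cite{ledermann,dss}. The idea that graph minors govern the attainable nullity goes back to Colin de Verdi\`ere \cite{cdv}, in a setting where the edge weights may also vary. Here they are fixed by the sums to be computed.

\subsection{Summary of Contributions}
\begin{itemize}
\item We characterize the optimal rate region under three combinatorial conditions on the graph. They cover locally sparse expanders, regular or not, and hence almost all regular graphs of any fixed degree $d\ge3$.
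\item For these expanders we find the exact number of colluders that one-symbol keys can tolerate. One more colluder doubles the optimal individual key rate.
\item We extend the converse of \eqref{eq:dsa} to general graphs, and we show that some $d$-regular graphs cannot attain $(1,1,d)$ by any scheme, linear or not.
\end{itemize}

\emph{Paper Organization.} Section~\ref{sec:model} defines the problem and Section~\ref{sec:main} states the results. The scheme is in Section~\ref{sec:ach} and the converse in Section~\ref{sec:conv}. Section~\ref{sec:concl} lists open questions. The appendices contain a baseline scheme and the graph-theoretic verifications.

\emph{Notation.} For a vertex set $D$, let $\partial D$ be the set of vertices outside $D$ with a neighbor in $D$, and let $N[D]=D\cup\partial D$. We omit braces for singletons. We write $W_D=(W_k)_{k\in D}$, and $M_{D,J}$ for a submatrix. The support of a vector $y$ is $\supp y$. Entropies are in $q$-ary units.

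\section{Problem Statement}\label{sec:model}

The users are the vertices of a simple graph $G$ on $V=\{1,\dots,K\}$ with adjacency matrix $A$. Throughout, $G$ has minimum degree at least two. The inputs $W_1,\dots,W_K$ are independent and uniform on $\F_q^L$. User $k$ holds a key $Z_k$ of $L_Z$ symbols. The keys are functions of a source key $\ZS$ of $L_{\ZS}$ symbols, which is independent of the inputs. User $k$ broadcasts to its neighbors a message $X_k$ of $L_X$ symbols, a function of $(W_k,Z_k)$. It must then recover its neighborhood sum $Y_k=\sum_{i\in\partial k}W_i$:
\begin{equation}\label{eq:rec}
[\text{Recovery}]\qquad H(Y_k\mid X_{\partial k},W_k,Z_k)=0,\qquad k\in V.
\end{equation}

\textbf{Security model.} A \emph{coalition} is a nonempty set $C$ of at most $T+1$ users, that is, one user and up to $T$ colluders. Its members follow the protocol but pool their inputs, keys and received messages. They must learn nothing beyond their own inputs and sums:
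\begin{equation}\label{eq:sec}
[\text{Security}]\qquad I(X_{\partial C};W_V\mid Y_C,W_C,Z_C)=0\quad\text{for every coalition }C.
\end{equation}
This is the model of \cite{dsa} when $G$ is complete, and the model of \cite{tsa} when $T=0$.

We call $(G,T)$ \emph{nondegenerate} if $H(W_v\mid W_C,Y_C)=L$ for every coalition $C$ and every $v\notin C$. In words, the prescribed outputs alone expose no outsider's input. For the complete graph this is the condition $T\le K-3$.

\textbf{Performance metrics.} The rates are $R_X=L_X/L$, $R_Z=L_Z/L$ and $\RS=L_{\ZS}/L$. A triple is achievable if, for some $L$, a scheme satisfying \eqref{eq:rec} and \eqref{eq:sec} has rates no larger than it. The optimal region $\mathcal R^*$ is the closure of the set of achievable triples. The field $\F_q$ is fixed and arbitrary.

\section{Main Result}\label{sec:main}

Two graph parameters describe the answer:
\begin{equation}
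m=\max_{1\le|C|\le T+1}|\partial C|,\qquad \tau=\min_{v\in V}\,(\deg v-\epsilon_v),
\end{equation}
where $\epsilon_v=1$ if $v$ lies on a cycle of length three or four, and $\epsilon_v=0$ otherwise. We call $G$ a \emph{$(\Delta,\alpha,r)$-network} if
\begin{itemize}
\item all degrees lie between $3$ and $\Delta$;
\item at least $\alpha|D|$ edges leave each set $D$ with $|D|\le K/2$;
\item no subgraph on at most $r$ vertices has more edges than vertices.
\end{itemize}

\begin{theorem}\label{thm:main}
For all $\Delta\ge3$ and $\alpha>0$ there is an $r$ such that every $(\Delta,\alpha,r)$-network has the following properties.

(a) If $T\le\tau-2$, then
\begin{equation}\label{eq:region}
\mathcal R^*=\{(R_X,R_Z,\RS):\ R_X\ge1,\ R_Z\ge1,\ \RS\ge m\}.
\end{equation}

(b) If $T\ge\tau-1$, then the minimum of $R_Z$ over $\mathcal R^*$ is $2$, and it is attained with $R_X=1$.
\end{theorem}

\begin{corollary}\label{cor:random}
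Fix $d\ge3$ and let $G$ be a uniformly random $d$-regular graph on $K$ vertices, with $dK$ even. Put $T^*=d-2$ if $G$ has girth at least five, and $T^*=d-3$ otherwise. With probability tending to one as $K\to\infty$, the region is \eqref{eq:region} with $m=(T+1)d$ for every $T\le T^*$, and the minimum of $R_Z$ is $2$ for every $T>T^*$.
\end{corollary}

Part (a) follows from a more general statement that does not require expansion.

\begin{theorem}\label{thm:general}
Fix $\Delta\ge2$ and $T\ge0$, and put $p=\binom{\Delta(T+1)+1}{2}+\Delta(T+1)$. For every integer $s\ge1$ there is a $w=w(\Delta,T,s)$ such that \eqref{eq:region} holds for every $G$ of maximum degree at most $\Delta$ that satisfies the following conditions.
\begin{itemize}
\item[(C1)] The treewidth of $G$ is at least $w$.
\item[(C2)] If $|\partial D|\le\Delta p$, then $|D|\le s$ or $|V\setminus D|\le s$.
\item[(C3)] If $1\le|D|\le s$ and $C$ is a coalition disjoint from $D$, then some vertex outside $D\cup N[C]$ has exactly one neighbor in $D$.
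\end{itemize}
The triple $(1,1,m)$ is attained exactly by a linear scheme.
\end{theorem}

\begin{theorem}\label{thm:all}
Let $G$ be any graph of minimum degree at least two, and let $T\ge0$.

(a) The triple $(1,2,m+T+1)$ is achievable. Every triple in $\mathcal R^*$ has $R_X\ge1$, $R_Z\ge1$ and $\RS\ge m-T$.

(b) If $(G,T)$ is nondegenerate, every triple in $\mathcal R^*$ has $\RS\ge m$.

(c) If $G$ is the complement of the $K$-cycle, which is regular of degree $d=K-3$, every triple in $\mathcal R^*$ has
\begin{equation}
R_Z\ge2-\frac{18}{K+3},\qquad \RS\ge d+1-\frac{18}{K+3}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
The scheme for Theorem~\ref{thm:general} is in Section~\ref{sec:ach}. The scheme for Theorems~\ref{thm:main}(b) and \ref{thm:all}(a) is in Appendix~\ref{app:base}. All lower bounds are in Section~\ref{sec:conv}. Appendix~\ref{app:graph} derives Theorem~\ref{thm:main}(a) and Corollary~\ref{cor:random}.
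\end{IEEEproof}

Table~\ref{tab} compares these results with earlier ones. We add four comments.

\emph{1) Relation to the Fully Connected Network:} The complete graph has $m=K-1$, so Theorem~\ref{thm:all} contains the converse of \eqref{eq:dsa}. The source key rate in \eqref{eq:dsa} is thus the size of a coalition's boundary. On bounded-degree graphs this size does not grow with $K$, but it does grow with $T$.

\emph{2) Key Efficiency:} For $T=0$ the number $m$ is the maximum degree. This confirms, for our graphs, the suggestion in \cite{dsa} that the largest degree governs the source key rate. The individual keys need not vary with the degree, since one symbol is necessary and sufficient for every user.

\emph{3) Some Hypothesis Is Needed:} For $K\ge16$, Theorem~\ref{thm:all}(c) rules out $(1,1,d)$ on a $d$-regular graph, answering a question of \cite{tsa}. It also shows that for $T=0$ neither key rate in the universal triple $(1,2,m+1)$ can be lowered by a constant.

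\emph{4) Limitations:} The constants $r$ and $w$ are very large, and we give no bound on the block length $L$. Above the threshold we determine the minimum of $R_Z$ exactly, but we locate the minimum of $\RS$ only between $m-T$ and $m+T+1$.

\begin{table}[t]
\centering
\caption{Comparison of Optimal Rates}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
Graph & Collusion & $(R_X,R_Z,\RS)$ & Reference\\ \hline
Complete & $T\le K-3$ & $(1,1,K-1)$ & \cite{dsa}\\
Ring, prism & $T=0$ & $(1,1,d)$ & \cite{tsa}\\ \hline
$(\Delta,\alpha,r)$-network & $T\le\tau-2$ & $(1,1,m)$ & Theorem~\ref{thm:main}\\
Almost every $d$-regular & $T\le T^*$ & $(1,1,(T+1)d)$ & Corollary~\ref{cor:random}\\ \hline
\end{tabular}
\end{table}

\section{Achievable Scheme}\label{sec:ach}

\subsection{Motivating Example}

\begin{example}
Let $G$ be the Petersen graph. Its users are the pairs $ij$ from $\{1,\dots,5\}$, and disjoint pairs are adjacent. Take $q$ odd, $L=1$ and $T=1$, so that $m=5$. Choose the ten keys uniformly subject to the five independent constraints $\sum_{j\ne i}Z_{ij}=0$, and send $X_{ij}=W_{ij}+Z_{ij}$. The rates are $(1,1,5)$.

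\textbf{Input sum recovery.} Subtracting the constraints for $i=1,2$ from those for $i=3,4,5$ gives the cancellation equation $Z_{34}+Z_{35}+Z_{45}=Z_{12}$. Hence $Y_{12}=X_{34}+X_{35}+X_{45}-Z_{12}$, and the other users are symmetric.

\textbf{Proof of security.} The linear relations among the keys are $\sum_{i<j}(c_i+c_j)Z_{ij}=0$ with $c\in\F_q^5$. Up to symmetry, a two-user coalition is $\{12,34\}$ or $\{12,13\}$, and $V\setminus N[C]$ is then $\{13,14,23,24\}$ or $\{14,15,23\}$. In both cases the relations supported on $N[C]$ form a two-dimensional space. For a single user they form a one-dimensional space. So they are always spanned by the coalition's own cancellation equations, which gives security by Lemma~\ref{lem:crit} below.

\textbf{Converse.} Each member of a coalition has two outside neighbors not adjacent to any other member. So the instance is nondegenerate, and $(1,1,5)$ is optimal by Theorem~\ref{thm:all}. Now let $T=2$. The coalition $\{34,14,13\}$ knows every message sent or received by user $12$, yet its inputs and sums are independent of $(W_{12},Y_{12})$. The key $Z_{12}$ would unlock both of these symbols, so $H(Z_{12})\ge2L$ by Lemma~\ref{lem:key}. \hfill$\lozenge$
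\end{example}

The example relies on an eigenvalue of high multiplicity, which a general graph need not have. We will instead give each user its own cancellation coefficient.

\subsection{General Scheme}

Write $M(a)=A+\operatorname{diag}(a)$, and identify $\F_q^L$ with $\F_{q^L}$ as an additive group. Following \cite{tsa}, take $a\in\F_{q^L}^V$ and $U\in\F_{q^L}^{V\times m}$ with $M(a)U=0$. Let $\ZS$ be uniform on $\F_{q^L}^m$, and set
\begin{equation}
Z_V=U\ZS,\qquad X_k=W_k+Z_k .
\end{equation}

\textbf{Input sum recovery.} User $k$ computes $\sum_{i\in\partial k}X_i+a_kZ_k=Y_k$.

\textbf{Performance.} The rates are $(1,1,m)$.

\textbf{Proof of security.} Let $\mathcal L_C$ be the space of vectors $z$ indexed by $N[C]$ with $a_kz_k+\sum_{i\in\partial k}z_i=0$ for all $k\in C$.

\begin{lemma}\label{lem:crit}
If $Z_{N[C]}$ is uniform on $\mathcal L_C$, then \eqref{eq:sec} holds for $C$.
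\end{lemma}
\begin{IEEEproof}
Take two input tuples that give the same value of $(W_C,Y_C)$. Their difference, restricted to $N[C]$, vanishes on $C$ and lies in $\mathcal L_C$. Adding it to $Z_{N[C]}$ changes neither $Z_C$ nor the law of $Z_{N[C]}$. So $(X_{\partial C},Z_C)$ has the same law under both tuples. Thus $I(X_{\partial C},Z_C;W_V\mid W_C,Y_C)=0$, which implies \eqref{eq:sec}.
\end{IEEEproof}

\begin{proposition}\label{prop}
Under the hypotheses of Theorem~\ref{thm:general} there are $L$, $a$ and $U$ with $M(a)U=0$ such that, for every coalition $C$, the matrix $M(a)_{C,C}$ is invertible and the rows of $U$ indexed by $\partial C$ are linearly independent.
\end{proposition}

Given the proposition, a vector in $\mathcal L_C$ is determined by its entries on $\partial C$, and $Z_{\partial C}$ takes all values. So the linear map $\ZS\mapsto Z_{N[C]}$ is onto $\mathcal L_C$, and Lemma~\ref{lem:crit} applies. It remains to prove the proposition.

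\subsection{Construction of the Keys}

Let $\F$ be the algebraic closure of $\F_q$, let $x=(x_v)_{v\in V}$ be indeterminates, and let $\Omega$ be the algebraic closure of $\F(x)$. Algebraic independence and transcendence degree are taken over $\F$. We use the Jacobian criterion in the direction valid in every characteristic: rational functions with linearly independent gradients are algebraically independent.

Put $M=M(x)$ and $\Gamma=M^{-1}$. All principal submatrices of $M$ are invertible. For $P\subseteq V$ with complement $\bar P$, define the Schur complement
\begin{equation}
S_P(x)=M_{P,P}-A_{P,\bar P}\,(M_{\bar P,\bar P})^{-1}A_{\bar P,P}=(\Gamma_{P,P})^{-1}.
\end{equation}
For $v\in P$, the variable $x_v$ occurs in $S_P(x)$ only as a summand of the entry $(v,v)$.

Call $P$ \emph{free} if $|P|\le p$ and no nonzero $y\in\Omega^V$ with $|\supp y|\le s$ has $\supp(My)\subseteq P$. We first show that $S_P(x)$ is a generic symmetric matrix when $P$ is free. We then create a kernel by changing a few diagonal entries, and show that these entries can always be taken far from a given coalition.

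\begin{lemma}\label{lem:zeros}
If $P$ is free, every nonzero $y\in\Omega^V$ with $\supp(My)\subseteq P$ has at most $s$ zero entries.
\end{lemma}
\begin{IEEEproof}
Let $D=\supp y$, and let $\varrho$ be the rank of $A'=A_{V\setminus(D\cup P),D}$. Since $A'y_D=0$, the field $\F(y)$ has transcendence degree at most $|D|-\varrho$. It contains $x_v=-(Ay)_v/y_v$ for each $v\in D\setminus P$. Hence $\varrho\le|D\cap P|$.

Choose $\varrho$ columns that span the column space of $A'$. Each vertex of $\partial D\setminus P$ indexes a nonzero row, so it is adjacent to one of the $\varrho$ chosen vertices. Therefore $|\partial D|\le\Delta|D\cap P|+|P\setminus D|\le\Delta p$. Freeness gives $|D|>s$, so (C2) gives $|V\setminus D|\le s$.
\end{IEEEproof}

Korhonen \cite[Theorem~1]{korhonen} proved that there is a function $f$ such that every graph of maximum degree at most $\Delta$ and treewidth at least $f(k,\Delta)$ has the $k\times k$ grid as an induced minor. This means that there are disjoint connected vertex sets, one for each grid vertex, such that two sets are joined by an edge exactly when their grid vertices are adjacent. We fix
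\begin{equation}\label{eq:const}
n=5p^2+2s+1,\qquad w=\max\{f(2n+1,\Delta),\ p(\Delta+1)^{4s+2}\}.
\end{equation}

\begin{lemma}\label{lem:grid}
There are distinct vertices $u_1,\dots,u_n,v_1,\dots,v_n$ such that the $n^2$ entries $\Gamma_{u_iv_j}$ are algebraically independent.
\end{lemma}
\begin{IEEEproof}
Take the grid on $\{0,\dots,2n\}^2$ as an induced minor, and delete the grid vertices with two odd coordinates. What remains is the grid on $\{0,\dots,n\}^2$ with each edge subdivided once. So $G$ has disjoint connected sets $B_{ij}$ for the nodes and $B_e$ for the edges of this smaller grid, and the only adjacencies between them are between $B_e$ and the sets of the two ends of $e$.

Shrink each $B_e$ to the interior of a shortest path through $B_e$ between its two end sets, and mark the first interior vertex $z_e$. It is the only vertex of $B_e$ adjacent to the first end set, so every crossing of $B_e$ uses it. Choose $u_i\in B_{i0}$ and $v_j\in B_{0j}$ for $1\le i,j\le n$.

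Give $z_e$ the weight $2n-i$ if $e$ is a horizontal edge in row $i$, and the weight $4n^2$ if $e$ is vertical. Give the unmarked vertices of the sets positive weights of total less than $1$, and give every other vertex of $G$ the weight $7n^3$.

Let $\pi_{ij}$ be the grid route that runs along row $i$ from $(i,0)$ to $(i,j)$ and then along column $j$ to $(0,j)$. Its marked vertices weigh $4n^2i+j(2n-i)\le6n^3$. Every other grid path with these ends is heavier by at least $1$. Indeed, more than $i$ vertical edges already cost more. With exactly $i$ vertical edges the path stays in rows $0,\dots,i$, and it needs at least $j$ horizontal edges, which are cheapest in row $i$. Hence every lightest $u_i$--$v_j$ path in $G$ contains exactly the marked vertices of $\pi_{ij}$. This remains true after a small perturbation that makes the $K$ weights linearly independent over $\mathbb Q$. Distinct monomials in variables indexed by $V$ then have distinct weights.

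Expand $\Gamma$ as a formal power series in $\xi_v=1/x_v$:
\begin{equation}
\Gamma_{uv}=\sum_{\ell\ge0}(-1)^\ell\sum_{\text{walks }u=k_0,\dots,k_\ell=v}\xi_{k_0}\cdots\xi_{k_\ell}.
\end{equation}
A lightest walk is an induced path, and an induced path starting at $u$ is determined by its vertex set. So the lightest walk is unique, and it gives the lightest monomial of $\Gamma_{uv}$, with coefficient $\pm1$.

Let $e$ join $(i,j-1)$ and $(i,j)$. The variable $\xi_{z_e}$ occurs in the lightest monomial of $\Gamma_{u_{i'}v_{j'}}$ exactly when $i'=i$ and $j'\ge j$. This pattern is triangular, so the $n^2$ exponent vectors are linearly independent over $\mathbb Q$. Distinct monomials in the $\Gamma_{u_iv_j}$ therefore have distinct lightest terms, and no nontrivial linear combination of them vanishes.
\end{IEEEproof}

The next lemma transfers this independence from the grid to every free set.

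\begin{lemma}\label{lem:generic}
If $P$ is free, the entries of $S_P(x)$ on and above the diagonal are algebraically independent.
\end{lemma}
\begin{IEEEproof}
It suffices to prove this for $\Gamma_{P,P}$, whose entries generate the same field. Let $g_v=\Gamma_{P,v}\in\Omega^P$. For nonzero $c\in\Omega^P$, extended by zeros, the vector $y=\Gamma c$ has entries $c^{\top}g_v$ and satisfies $My=c$. By Lemma~\ref{lem:zeros},
\begin{equation}\label{eq:few}
\text{a nonzero linear form on $\Omega^P$ vanishes at $g_v$ for at most $s$ vertices $v$.}
\end{equation}
Differentiating $\Gamma=M^{-1}$ gives
\begin{equation}
\frac{\partial\Gamma_{P,P}}{\partial x_v}=-g_vg_v^{\top},\qquad \frac{\partial g_v}{\partial x_u}=-\Gamma_{uv}\,g_u .
\end{equation}
By the Jacobian criterion, we need only show that the matrices $g_vg_v^{\top}$ span all symmetric matrices over $\F(x)$. Suppose instead that a nonzero linear functional $\varphi$ annihilates all of them. Define the bilinear form $\beta(g,g')=\varphi(gg'^{\top}+g'g^{\top})$.

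We claim that $\beta\ne0$. Otherwise the characteristic is two and $\varphi(S)=\sum_i\varphi_iS_{ii}$. Taking square roots in $\varphi(g_vg_v^{\top})=0$ gives $\sum_i\sqrt{\varphi_i}\,(g_v)_i=0$ for all $v$. This contradicts \eqref{eq:few}, since $K\ge2n>s$.

By \eqref{eq:few}, the form $\beta(g_u,\cdot)$ is zero for at most $s$ vertices $u$. For each other $u$, we have $\beta(g_u,g_v)=0$ for at most $s$ vertices $v$. So $\beta(g_{u_i},g_{v_j})=0$ for at most $2sn$ of the pairs in Lemma~\ref{lem:grid}.

Choose $\mathcal B\subseteq V$ with $|\mathcal B|\le p^2$ and coefficients $\lambda_{vb}\in\F(x)$ such that $g_vg_v^{\top}=\sum_{b\in\mathcal B}\lambda_{vb}\,g_bg_b^{\top}$ for all $v$. Differentiate this identity with respect to $x_u$, and then apply $\varphi$. The terms containing derivatives of $\lambda_{vb}$ vanish, leaving
\begin{equation}\label{eq:lowrank}
\Gamma_{uv}\,\beta(g_u,g_v)=\sum_{b\in\mathcal B}\lambda_{vb}\,\mu_{ub},\qquad\text{where }\mu_{ub}=\Gamma_{ub}\,\beta(g_u,g_b).
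\end{equation}
Consider the field generated over $\F$ by the coefficients of $\beta$, the entries of all $g_{u_i}$ and $g_{v_j}$, and all $\lambda_{v_jb}$ and $\mu_{u_ib}$. It has at most $p^2+2pn+2p^2n\le5p^2n$ generators. By \eqref{eq:lowrank}, it contains all but at most $2sn$ of the $\Gamma_{u_iv_j}$. Lemma~\ref{lem:grid} now gives $n^2\le(5p^2+2s)n$, contradicting \eqref{eq:const}.
\end{IEEEproof}

Put $h=\binom{m+1}{2}$. Since $m\le\Delta(T+1)$, both $h+m$ and $h+T+1$ are at most $p$. For $|P|\ge h$, let $\mathcal D_P$ be the variety of symmetric $P\times P$ matrices of nullity at least $m$. For $Q\subseteq P$, the \emph{entries off $Q$} are all entries on and above the diagonal except the diagonal entries indexed by $Q$. The next lemma is a form of the dimension count of factor analysis \cite{ledermann,dss}. We include a proof that works in every characteristic.

\begin{lemma}\label{lem:det}
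The variety $\mathcal D_P$ is irreducible of codimension $h$. For every $Q\subseteq P$ with $|Q|=h$, the entries off $Q$ form a transcendence basis of its function field.
\end{lemma}
\begin{IEEEproof}
The variety is the image of $(B,R)\mapsto B^{\top}RB$ with $R$ symmetric of order $|P|-m$, so it is irreducible. For $J\subseteq P$ with $|J|=m$, the members whose principal submatrix $R$ on $P\setminus J$ is invertible are exactly the matrices
\begin{equation}\label{eq:chart}
\begin{pmatrix}B^{\top}R^{-1}B&B^{\top}\\ B&R\end{pmatrix},
\end{equation}
where now $B$ is an arbitrary $(P\setminus J)\times J$ matrix. They form a nonempty open subset, which gives the codimension.

Take $J\subseteq Q$, and label the $\binom m2$ elements of $Q\setminus J$ by the pairs $\{i,j\}\subseteq J$. The entries off $Q$ consist of $B$, the entries of $R$ other than the labeled diagonal ones, and the off-diagonal entries of $B^{\top}R^{-1}B$. Consider the point where $R$ is the identity, the row of $B$ labeled $\{i,j\}$ is the indicator of $\{i,j\}$, and the other rows of $B$ are zero. There, the derivative of the off-diagonal part of $B^{\top}R^{-1}B$ with respect to the diagonal entry labeled $\{i,j\}$ is $-1$ in position $\{i,j\}$ and zero elsewhere. So the Jacobian of the entries off $Q$ with respect to $(B,R)$ is block triangular and invertible.
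\end{IEEEproof}

For a set $Q$ of $h$ vertices, call $a\in\Omega^V$ \emph{$Q$-tuned} if $M(a)$ has nullity at least $m$ and the entries of $a_{V\setminus Q}$ are algebraically independent.

\begin{lemma}\label{lem:tuned}
Let $P$ be free, and let $Q\subseteq P$ with $|Q|=h$. Then a $Q$-tuned vector exists. Moreover, every $Q$-tuned vector $a$ has the following properties.
\begin{itemize}
\item[(i)] The kernel of $M(a)$ has dimension $m$, and it projects onto $\Omega^J$ for every $J\subseteq P$ with $|J|\le m$.
\item[(ii)] The vector $a$ is also $Q'$-tuned for every $Q'\subseteq P$ with $|Q'|=h$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
The entries of $S_P(x)$ off $Q$ lie in $\F(x_{V\setminus Q})$, and they are algebraically independent by Lemma~\ref{lem:generic}. Since $\Omega$ is algebraically closed, Lemma~\ref{lem:det} lets us complete them to an $\Omega$-point of $\mathcal D_P$. This completion is realized by changing only the coordinates $x_Q$. Restriction to $P$ is an isomorphism from the kernel of a matrix to the kernel of its Schur complement, so the resulting vector is $Q$-tuned.

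Now let $a$ be any $Q$-tuned vector. The substitution $x_{V\setminus Q}\mapsto a_{V\setminus Q}$ defines a field embedding. So $S_P(a)$ is defined, it lies in $\mathcal D_P$, and its entries off $Q$ are algebraically independent. Their number is $\dim\mathcal D_P$. Hence $S_P(a)$ is a generic point of $\mathcal D_P$: a polynomial over $\F$ that vanishes at it vanishes on all of $\mathcal D_P$.

For (i) we may assume $|J|=m$. By \eqref{eq:chart} and genericity, the principal submatrix of $S_P(a)$ on $P\setminus J$ is invertible. So the kernel, which has dimension at least $m$, maps injectively into $\Omega^J$. This proves (i).

For (ii), genericity and Lemma~\ref{lem:det} show that the diagonal entries of $S_P(a)$ indexed by $Q'$ are algebraic over its entries off $Q'$. Hence $a_{Q'}$ is algebraic over $\F(a_{V\setminus Q'})$. Since $\F(a)$ has transcendence degree at least $K-h$, the $K-h$ entries of $a_{V\setminus Q'}$ are algebraically independent.
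\end{IEEEproof}

A ball of radius $4s+2$ has at most $(\Delta+1)^{4s+2}$ vertices, and $K>w$. By \eqref{eq:const}, we can greedily choose a set $Q^*$ of $h+T+1$ vertices at pairwise distance greater than $4s+2$.

\begin{lemma}\label{lem:free}
The set $Q^*$ is free. For every coalition $C$ there is a set $Q_C\subseteq Q^*\setminus C$ of size $h$ such that $Q_C\cup\partial C$ is free.
\end{lemma}
\begin{IEEEproof}
We first show that $\partial C$ is free for every coalition $C$. Suppose that $|\supp y|\le s$ and $\supp(My)\subseteq\partial C$. If $D=\supp y\setminus C$ were nonempty, (C3) would give a vertex $u\notin D\cup N[C]$ with exactly one neighbor in $D$, and then $(My)_u\ne0$. So $y$ is supported on $C$. Now $M_{C,C}\,y_C=0$, which forces $y=0$. Every singleton is also free, because it lies in the boundary of a neighbor.

Each member of $C$ is within distance $2s+1$ of at most one vertex of $Q^*$. So we can choose $Q_C$ at distance greater than $2s+1$ from $C$. Let $P$ be $Q^*$ or $Q_C\cup\partial C$. Then $|P|\le p$, and $P$ is a union of free sets at pairwise distance greater than $2s$.

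Suppose that $y\ne0$, $|\supp y|\le s$ and $\supp(My)\subseteq P$. Link two vertices of $\supp y$ if their distance is at most two, and let $y'$ be the restriction of $y$ to one connected class $D$. Different classes have disjoint closed neighborhoods, so $\supp(My')\subseteq P\cap N[D]$. Any two vertices of $N[D]$ are within distance $2s$. Hence $\supp(My')$ lies in one of the free sets, a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop}]
Lemma~\ref{lem:tuned} with $P=Q^*$ gives a single vector $a$ that is $Q$-tuned for every $h$-subset $Q$ of $Q^*$. Let the columns of $U\in\Omega^{V\times m}$ be a basis of $\ker M(a)$.

Fix a coalition $C$. The vector $a$ is $Q_C$-tuned, so Lemma~\ref{lem:tuned}(i) with $P=Q_C\cup\partial C$ shows that the rows of $U$ indexed by $\partial C$ are independent. Since $C\cap Q_C=\emptyset$, the entries of $a_C$ are algebraically independent, and $M(a)_{C,C}$ is invertible.

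These properties are witnessed by finitely many nonzero minors. Consider the $\F$-algebra generated by the entries of $a$ and $U$ and the inverses of these minors. By the Nullstellensatz it has an $\F$-algebra homomorphism to $\F$. The images of $a$ and $U$ satisfy $M(a)U=0$, the minors remain nonzero, and the finitely many entries lie in some $\F_{q^L}$.
\end{IEEEproof}

\section{Converse: Lower Bounds on the Rates}\label{sec:conv}

Fix any scheme, linear or not, that satisfies \eqref{eq:rec} and \eqref{eq:sec}.

\subsection{Key Lemmas}

The first lemma is a variant of the cut-set arguments in \cite{zhaosun,dsa}.

\begin{lemma}\label{lem:inv}
The input $W_k$ is determined by $(X_k,Z_k)$, and the pair $(W_k,Y_k)$ is determined by $(X_{N[k]},Z_k)$.
\end{lemma}
\begin{IEEEproof}
Let $O$ consist of the inputs and keys of all other users. Recovery at a neighbor of $k$ gives $H(W_k\mid X_k,Z_k,O)=0$. Given $Z_k$, the pair $(W_k,X_k)$ is independent of $O$, so $O$ can be dropped from the conditioning. The second claim then follows from \eqref{eq:rec}.
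\end{IEEEproof}

The second lemma says that keys must be at least as large as the information they would unlock for a coalition.

\begin{lemma}\label{lem:key}
Let $C$ be a coalition, and let $\Phi$ be a function of the inputs. Then $H(\Phi\mid X_{N[C]})\ge H(\Phi\mid W_C,Y_C)$. If $\Phi$ is determined by $(X_{N[C]},Z_D)$ for some $D\subseteq V$, then also
\begin{equation}
H(Z_D\mid Z_C)\ge H(\Phi\mid W_C,Y_C).
\end{equation}
\end{lemma}
\begin{IEEEproof}
The view $O=(X_{\partial C},Y_C,W_C,Z_C)$ determines $X_{N[C]}$. By \eqref{eq:sec} and the independence of keys and inputs, $H(\Phi\mid O)=H(\Phi\mid W_C,Y_C)$. This gives the first claim. The second follows from $H(Z_D\mid Z_C)\ge H(Z_D\mid O)\ge H(\Phi\mid O)$.
\end{IEEEproof}

\subsection{Lower Bounds on Communication and Key Rates}

\subsubsection{Proof of the Bounds in Theorem~\ref{thm:all}(a) and (b)}
By Lemma~\ref{lem:inv}, $H(X_k)\ge H(W_k\mid Z_k)=L$, so $R_X\ge1$. Let $j$ be a neighbor of $k$. Since $\deg j\ge2$, we have $H(W_k\mid W_j,Y_j)=L$. Lemma~\ref{lem:key} with $C=\{j\}$ then shows that $X_k$ is independent of $W_k$. Hence
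\begin{equation}\label{eq:otp}
H(Z_k)\ge H(X_k\mid W_k)=H(X_k)\ge L,
\end{equation}
and $R_Z\ge1$. Next, Lemma~\ref{lem:key} with $D=V$ and $\Phi=W_{\partial C}$ gives
\begin{equation}\label{eq:source}
L_{\ZS}\ge H(Z_C)+H(Z_V\mid Z_C)\ge H(Z_C)+(|\partial C|-|C|)L .
\end{equation}
Choose $C$ with $|\partial C|=m$. Then \eqref{eq:otp} and \eqref{eq:source} give $\RS\ge m-T$.

Suppose now that $(G,T)$ is nondegenerate. For $v\in C$, take a neighbor $u$ of $v$ and put $C'=(C\setminus\{v\})\cup\{u\}$. This is a coalition with $v\in\partial C'$. By Lemma~\ref{lem:key},
\begin{equation}
H(Z_v\mid Z_{C\setminus\{v\}})\ge H(Z_v\mid Z_{C'})\ge H(W_v\mid W_{C'},Y_{C'})=L .
\end{equation}
The chain rule gives $H(Z_C)\ge|C|L$, and \eqref{eq:source} gives $\RS\ge m$.

\subsubsection{Proof of the Converse of Theorem~\ref{thm:general}}
It suffices to show that (C3) implies nondegeneracy. Suppose that $H(W_v\mid W_C,Y_C)<L$ with $v\notin C$. By linearity, $W_v$ is a linear combination of the variables in $(W_C,Y_C)$. So some $y\in\F_q^V$ supported on $C$ has $(Ay)_v=1$ and $(Ay)_u=0$ for all $u\notin C\cup\{v\}$. Choose a neighbor $c$ of $v$ with $y_c\ne0$. Apply (C3) to $D=\{c\}$ and the coalition $(C\setminus\{c\})\cup\{v\}$. We obtain $u\notin C\cup\{v\}$ whose only neighbor in $C$ is $c$. Then $(Ay)_u=y_c\ne0$, a contradiction.

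\subsubsection{Proof of $R_Z\ge2$ in Theorem~\ref{thm:main}(b)}
We may assume $r\ge2\Delta+2$. Let $v$ attain $\tau$, and let $u_1,\dots,u_d$ be its neighbors. We define a coalition $C$ and a connected subgraph $\Lambda$ containing all edges at $v$. Below, $c_i$ is a neighbor of $u_i$ other than $v$, and the edge $u_ic_i$ is put in $\Lambda$.
\begin{itemize}
\item If $\epsilon_v=0$, take $C=\{u_1,c_2,\dots,c_d\}$.
\item If $vu_1u_2$ is a triangle, take $C=\{u_1,c_3,\dots,c_d\}$ and add the edge $u_1u_2$ to $\Lambda$.
\item If $vu_2cu_3$ is a $4$-cycle, take $c_2=c_3=c$ and $C=\{u_1,c_3,\dots,c_d\}$.
\end{itemize}
The listed $c_i$ are distinct and lie outside $N[v]$. In the first case this holds because $\epsilon_v=0$. In the other two, a coincidence would give a small subgraph with more edges than vertices. In all cases $|C|=\tau\le T+1$, $N[v]\subseteq N[C]$, and $v,u_2\notin C$.

Call an edge $cz\notin E(\Lambda)$ with $c\in C$ \emph{bad} if $z\in V(\Lambda)$ or $z$ has a second neighbor in $V(\Lambda)$. Adding a bad edge to $\Lambda$, together with $z$ and its second edge if $z$ is new, raises $|E(\Lambda)|-|V(\Lambda)|$ by one. In the first case $\Lambda$ is a tree, so each $c\in C$ has at most one bad edge, while it has at least two edges outside $\Lambda$. In the other cases $\Lambda$ contains a cycle, so there are no bad edges, and each $c\in C$ has at least one edge outside $\Lambda$.

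Thus each $c\in C$ has a neighbor $z_c\notin V(\Lambda)$ adjacent to no other vertex of $\Lambda$. Among the variables $W_C,Y_C,W_v,Y_v$, the input $W_{z_c}$ occurs only in $Y_c$. So $Y_C$ is independent of $(W_C,W_v,Y_v)$. Since $v,u_2\notin C$, Lemmas~\ref{lem:inv} and \ref{lem:key} give
\begin{equation}
L_Z\ge H(Z_v\mid Z_C)\ge H(W_v,Y_v\mid W_C,Y_C)=H(W_v,Y_v\mid W_C)=2L .
\end{equation}

\subsubsection{Proof of Theorem~\ref{thm:all}(c)}
Number the users along the missing cycle. Put $z=\max_kH(Z_k)/L$, $\rho=\lfloor(K-1)/3\rfloor$ and $J=\{3,6,\dots,3\rho\}$. In $A_{J,V\setminus J}$, column $1$ minus column $3j-1$ is the unit vector of row $3j$. So this matrix has full row rank, and the $2\rho$ variables $(W_k,Y_k)_{k\in J}$ are independent and uniform. Lemma~\ref{lem:inv} gives $H(W_k,Y_k\mid X_V)\le zL$. Therefore
\begin{equation}
I(X_V;W_V)\ge\sum_{k\in J}I(X_V;W_k,Y_k)\ge\rho(2-z)L .
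\end{equation}
On the other hand, security against user $1$ gives $I(X_{N[1]};W_V)\le H(W_1,Y_1)=2L$. Only users $2$ and $K$ lie outside $N[1]$, so \eqref{eq:otp} gives
\begin{equation}
I(X_V;W_V)\le2L+H(X_2)+H(X_K)\le(2+2z)L .
\end{equation}
Comparing the two bounds, $R_Z\ge z\ge2-6/(\rho+2)\ge2-18/(K+3)$. Finally, apply \eqref{eq:source} to a single user whose key has entropy $zL$. This gives $\RS\ge z+d-1$.

\section{Conclusion and Future Directions}\label{sec:concl}

The optimal rates of the fully connected network extend to a large class of sparse networks once $K-1$ is replaced by the largest boundary of a coalition. On locally sparse expanders this holds for exactly $T\le\tau-2$. With one more colluder, a coalition can observe all the traffic of an outsider, whose key must then hide both its input and its output.

Three problems remain open: 1) the exact source key rate above the threshold; 2) explicit constructions with moderate network size and block length; and 3) the optimal region of dense graphs, where Theorem~\ref{thm:all}(c) shows that a global leakage constraint appears.

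\appendices

\section{The Baseline Scheme}\label{app:base}

Each user stores its own mask and the mask of its output, as in aggregation with an oblivious server \cite{oblivious}. Take $q^L\ge K$. Let the source key be a uniformly random polynomial of degree at most $m+T$ over $\F_{q^L}$, and let $\Theta_1,\dots,\Theta_K$ be its values at distinct points. Set
\begin{equation}
Z_k=\Big(\Theta_k,\ \sum_{i\in\partial k}\Theta_i\Big),\qquad X_k=W_k+\Theta_k .
\end{equation}
Recovery is immediate, and the rates are $(1,2,m+T+1)$.

For a coalition $C$ we have $|N[C]|\le m+T+1$, so $X_{N[C]}$ is uniform and independent of $W_V$. For $k\in C$, the key $Z_k=(X_k-W_k,\ \sum_{i\in\partial k}X_i-Y_k)$ is a function of $(X_{N[C]},W_C,Y_C)$. Hence $I(X_{N[C]},Z_C;W_V\mid W_C,Y_C)=0$, which implies \eqref{eq:sec}.

\section{Verification of the Graph Conditions}\label{app:graph}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(a)]
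Since $T\le\Delta-2$, it suffices to find a suitable $r$ for each fixed $T$. We check the conditions of Theorem~\ref{thm:general} with $s=\lceil\Delta^2p/\alpha\rceil$.

\emph{Condition (C1).} If the treewidth is less than $w$, the standard separator property gives a set of at most $w$ vertices whose removal leaves components of size at most $K/2$. Applying expansion to these components gives $\alpha(K-w)\le\Delta w$. But $G$ has more edges than vertices, so $K>r$. It is therefore enough to take $r\ge w(1+\Delta/\alpha)$.

\emph{Condition (C2).} If $|\partial D|\le\Delta p$, then at most $\Delta^2p$ edges leave $D$. By expansion, the smaller of $D$ and $V\setminus D$ has at most $s$ vertices.

\emph{Condition (C3).} Take also $r\ge s(\Delta+1)+\Delta$. Suppose that (C3) fails for $D$ and $C$, where $|C|\le\tau-1$. Form a subgraph $\Lambda$ from all edges with an end in $D$, together with one edge to $C$ from each vertex of $\partial D\setminus C$ that has only one neighbor in $D$. Such an edge exists because (C3) fails. The vertices of $\Lambda$ are the ends of these edges. There are at most $r$ of them, so
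\begin{equation}\label{eq:excess}
\sum_{u\in V(\Lambda)}(\deg_\Lambda u-2)=2\big(|E(\Lambda)|-|V(\Lambda)|\big)\le0 .
\end{equation}
In $\Lambda$, the vertices of $D$ keep their full degree, those of $\partial D\setminus C$ have degree at least two, and those of $C$ that occur have degree at least one. Hence
\begin{equation}\label{eq:count}
\sum_{v\in D}(\deg v-2)\le|C|\le\tau-1 .
\end{equation}
If $|D|\ge3$, or if $|D|=2$ and $D$ contains a vertex of degree at least four, the left side is at least the minimum degree of $G$. That is at least $\tau$, a contradiction. Two cases remain.

Suppose that $D$ consists of two vertices of degree three. Then $\tau=3$, and \eqref{eq:excess} and \eqref{eq:count} hold with equality. So $\Lambda$ has a cycle, and the members of $C$ have degree one in $\Lambda$. The cycle avoids $C$, so each of its edges meets $D$ and its length is at most four. This gives $\tau\le2$, a contradiction.

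Suppose that $D=\{v\}$, and put $d_1=|\partial v\setminus C|$. Then $\Lambda$ has $\deg v+d_1$ edges and at most $1+d_1+|C|\le\tau+d_1$ vertices. By \eqref{eq:excess}, $\deg v=\tau$ and $\Lambda$ has a cycle. The graph $\Lambda-v$ is a disjoint union of stars, so the cycle passes through $v$ and has length at most four. This gives $\tau\le\deg v-1$, again a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:random}]
We use two known facts, each holding with probability tending to one. A random $d$-regular graph has edge expansion at least some constant $\alpha_d>0$ \cite{bollobas}. For each fixed $r$, it has no subgraph on at most $r$ vertices with more edges than vertices \cite{wormald}. So Theorem~\ref{thm:main} applies, with $\tau=T^*+2$. For $T\le T^*$ and large $K$ there are $T+1$ vertices at pairwise distance at least three, which gives $m=(T+1)d$.
\end{IEEEproof}

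\begin{thebibliography}{99}
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{lian} X. Lian \emph{et al.}, ``Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent,'' in \emph{Proc. NeurIPS}, 2017.
\bibitem{bonawitz} K. Bonawitz \emph{et al.}, ``Practical secure aggregation for privacy-preserving machine learning,'' in \emph{Proc. ACM CCS}, 2017.
\bibitem{zhaosun} Y. Zhao and H. Sun, ``Secure summation: Capacity region, groupwise key, and feasibility,'' arXiv:2205.08458, 2022.
\bibitem{dsa} X. Zhang, Z. Li, S. Li, K. Wan, D. W. K. Ng, and G. Caire, ``Information-theoretic decentralized secure aggregation with passive collusion resilience,'' arXiv:2508.00596, 2025.
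\bibitem{hetero} Z. Li, X. Zhang, and G. Caire, ``Optimal key rates for decentralized secure aggregation with arbitrary collusion and heterogeneous security constraints,'' arXiv:2512.16112, 2025.
\bibitem{dropout} Z. Li, X. Zhang, Y. Zhao, H. Yu, and G. Caire, ``Information-theoretic decentralized secure aggregation with user dropouts,'' arXiv:2605.22261, 2026.
\bibitem{chou} R. A. Chou, J. Kliewer, and A. Yener, ``Private sum computation: Trade-offs between communication, randomness, and privacy,'' arXiv:2602.06238, 2026.
\bibitem{yi} L. Yi, J. Zhu, K. Wan, and X. Tang, ``The capacity of information-theoretic secure aggregation in federated learning,'' arXiv:2606.07277, 2026.
\bibitem{suninter} H. Sun, ``The capacity of interactive secure summation,'' arXiv:2610.29954, 2026.
\bibitem{tsa} X. Zhang, Z. Li, H. Yu, K. Wan, H. Sun, M. Ji, and G. Caire, ``Information-theoretic secure aggregation over regular graphs,'' arXiv:2601.19183, 2026.
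\bibitem{ring} X. Zhang, H. Yu, Z. Li, Y. Zhao, and G. Caire, ``Optimal communication rate of secure aggregation over ring networks with pairwise keys,'' arXiv:2605.01849, 2026.
\bibitem{korhonen} T. Korhonen, ``Grid induced minor theorem for graphs of small degree,'' \emph{J. Combin. Theory Ser. B}, vol. 160, 2023; arXiv:2203.13233.
\bibitem{ledermann} W. Ledermann, ``On the rank of the reduced correlational matrix in multiple-factor analysis,'' \emph{Psychometrika}, vol. 2, 1937.
\bibitem{dss} M. Drton, B. Sturmfels, and S. Sullivant, ``Algebraic factor analysis: Tetrads, pentads and beyond,'' \emph{Probab. Theory Related Fields}, vol. 138, 2007.
\bibitem{cdv} Y. Colin de Verdi\`ere, ``Sur un nouvel invariant des graphes et un crit\`ere de planarit\'e,'' \emph{J. Combin. Theory Ser. B}, vol. 50, 1990.
\bibitem{oblivious} H. Sun, ``Secure aggregation with an oblivious server,'' arXiv:2307.13474, 2023.
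\bibitem{bollobas} B. Bollob\'as, ``The isoperimetric number of random regular graphs,'' \emph{European J. Combin.}, vol. 9, 1988.
\bibitem{wormald} N. C. Wormald, ``Models of random regular graphs,'' in \emph{Surveys in Combinatorics, 1999}. Cambridge University Press, 1999.
\end{thebibliography}

\end{document}
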